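\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Deterministic Strategic Classification with Convex Costs:\\
The Optimal Hinge-Loss Overhead Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online strategic classification, a learner announces linear classifiers to agents who may alter their features in order to be accepted. Without manipulation, the perceptron makes $O(F_T+B^2R^2)$ mistakes, where $F_T$ is the cumulative hinge loss of any comparator of norm at most $B$, and $R$ bounds the features. Ahmadi, Beyhaghi, Blum, and Naggita (2021) asked whether a bound proportional to $F_T$ survives manipulation. The existing partial answer is randomized and grows with the horizon $T$. We settle the question for deterministic learners. If agents can move a Euclidean distance $\alpha$, the optimal dimension-free mistake bound is $\Theta(F_T\log(2+\alpha B)+B^2R^2)$, so no absolute constant can multiply $F_T$. The same logarithmic coefficient is attainable for \emph{every} known strictly convex cost, however weak its curvature, and against drifting comparators. The main idea is to treat the agent's move as the decoding of a \emph{convolutional Fenchel--Young loss} and to control that loss with a \emph{surrogate gap}. Finally, we show that the coefficient jumps to $\Omega(\alpha B)$ under the $\ell_1$ cost when agents move along a single coordinate.
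\end{abstract}

\section{Introduction}\label{sec:intro}
A classifier that evaluates people changes the data it receives. A loan applicant who knows the decision rule, for example, may adjust her reported features just enough to pass. Learning under such responses is called \emph{strategic classification} \citep{hardt}.

We study the online model of \citet{ahmadi21}. In round $t$, the learner announces a linear classifier, and an agent arrives with features $z_t\in\R^d$ and label $y_t\in\{\pm1\}$. If the agent can reach the acceptance region within her budget, she does so as cheaply as possible. The learner sees the report $x_t$ and the label, but not $z_t$. Its goal is to keep the number $M_T$ of mistakes in $T$ rounds small.

The usual benchmark for efficient linear learners is the hinge loss $L_t(u)=\max\{0,1-y_t\ip{u}{z_t}\}$. Let $\|z_t\|\le R$, $\|u\|\le B$, and $F_T=\sum_t L_t(u)$. When agents are truthful, the perceptron, which is deterministic, guarantees
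\begin{equation}\label{eq:classic}
M_T=O(F_T+B^2R^2)
\end{equation}
on every sequence (see, e.g., \citealp{gentile}). For agents who can move a Euclidean distance $\alpha\le R$, the \emph{strategic perceptron} of \citet{ahmadi21} recovers \eqref{eq:classic} when $F_T=0$. It raises the threshold by $\alpha$. When it accepts a negative agent on the boundary, it pulls the report back by $\alpha$ and updates on the resulting \emph{proxy} point.

A single mislabeled example can destroy this guarantee. Take $d=1$ and $\alpha=R=1$. After a first agent $(z,y)=(1/2,-1)$, the algorithm accepts exactly the reports $x\le-1$. Let every later agent be $(-1/2,-1)$. Each of them moves to $-1$ and is accepted. The proxy is $0$, so the classifier never changes. Hence $M_T=T$, although $u=2$ has $F_T=2$. \citet{ahmadi21} observed failures of this kind. They posed as an open problem a mistake bound proportional to the hinge loss of the unmanipulated data.

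Two partial answers are available. \citet[Theorem~A.6]{ahmadi23} give a randomized learner with $\mathbb{E}[M_T]\le 2F_T+2BR\sqrt T$. Alternatively, one can restart the strategic perceptron after every $\Theta(B^2R^2)$ mistakes. Each completed run then contains a hinge loss above $1/2$, so $M_T=O(B^2R^2(1+F_T))$. The first bound grows with $T$, and the second multiplies $F_T$ by $B^2R^2$. How small can a deterministic learner make the coefficient of $F_T$?

\subsection{Our Contribution}
We show that, for the Euclidean cost, the optimal dimension-free deterministic mistake bound is
\begin{equation}\label{eq:main}
\Theta\bigl(F_T\log(2+\alpha B)+B^2R^2\bigr).
\end{equation}
The product $\alpha B$ is the ratio of the manipulation radius to the margin. Our lower bound on the coefficient of $F_T$ holds whatever $o(T)$ additive term is allowed. Thus \eqref{eq:classic} cannot be attained deterministically, while the coefficient obtained by restarting can be improved exponentially.

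The upper bound extends far beyond the Euclidean cost. Let the set $K$ of affordable moves be any known strictly convex set of Euclidean radius $\alpha$. For any comparators $u_1,\dots,u_T$ of norm at most $B$, put
\[
F_T=\sum_{t=1}^T L_t(u_t),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
\]
With one projection onto $K$ per mistake, our algorithm achieves
\begin{equation}\label{eq:general}
M_T=O\Bigl(\log(2+\alpha B)\cdot\bigl(F_T+B^2R^2+BR^2(1+\alpha B)P_T\bigr)\Bigr).
\end{equation}
The hidden constant is absolute. In particular, it depends on neither the dimension nor the curvature of $K$.

Our proof parallels the analysis of non-stationary structured prediction by \citet{sakaue}. They choose the learning rate so that a surrogate gap cancels the second-order term of gradient descent, which leaves a bound linear in $F_T$ and $P_T$. They also show that the convolutional Fenchel--Young loss of \citet{cao} splits exactly into the loss of a decoded decision and a nonnegative remainder. We apply this identity to a decision made by the \emph{agent}. Adding the support function of $K$ to the regularizer makes the agent's best response equal to the decoding of the learner's score vector. One potential then shows both that the learner makes progress and that its proxies remain reliable.

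Our results are organized as follows.
\begin{itemize}
\item We prove \eqref{eq:general} for all strictly convex costs. It also holds for all convex costs if agents break ties as the learner recommends (Section~\ref{sec:general}).
\item For the Euclidean cost, we remove the logarithm from the term $B^2R^2$ (Section~\ref{sec:euclid}).
\item We prove the lower bound in \eqref{eq:main}. We also show that the condition on ties is needed: for the $\ell_1$ cost with single-coordinate moves, the coefficient of $F_T$ is $\Omega(\min\{d,\alpha B\})$ (Section~\ref{sec:lower}).
\end{itemize}

\subsection{Related Work}
\textbf{Strategic linear classification.}\quad
The raised threshold and the proxy point that we use are due to \citet{ahmadi21}. So is the observation that proxies are reliable when the manipulation direction correlates nonnegatively with the comparator. \citet{shen} extend these ideas to general norms for separable data. Their main algorithm solves a maximum-margin problem of growing size, and its mistake bound involves a contraction factor that depends on the norm. To our knowledge, a deterministic bound that is polynomial in $BR$ uniformly over strictly convex costs is new even for $F_T=P_T=0$. \citet{balcan} tolerate label noise in a stochastic, active setting. \citet{dong} and \citet{chen} bound Stackelberg regret under other response models, with guarantees that grow with $T$.

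\textbf{Deterministic and randomized learners.}\quad
\citet{ahmadi23} and \citet{hutton} study the power of randomization for manipulation graphs of bounded degree. Our lower bounds share an averaging step with the deterministic lower bound of \citet{ahmadi23}: several comparators explain the same transcript at a small total loss. Their graph constructions do not apply to halfspaces with norm costs, so we need new geometric instances.

\textbf{Surrogate gaps and tracking.}\quad
The surrogate-gap technique is due to \citet{hoeven}, and path-length bounds go back to \citet{herbster} and \citet{zinkevich}. Shrinking the weight vector at each update is a standard tracking device \citep{kivinen,cavallanti}. The map from our score vector to the classifier is a proximal map \citep{moreau}, as in regularized dual averaging \citep{xiao}. There the weight of the nonsmooth term grows to promote sparsity. Here it decays, and its purpose is to steer the agents.

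\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the Euclidean projection onto $K$, and $e_j$ for the $j$th standard basis vector. Let $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$.

\subsection{Problem Setting}\label{sec:setting}
\textbf{Costs.}\quad
Let $K\subset\R^d$ be a compact convex set containing $0$, with support function $h(w)=\max_{k\in K}\ip{w}{k}$. A move $v$ costs $\inf\{s\ge0:v\in sK\}$, and acceptance is worth $1$. The \emph{Euclidean cost} is the case $K=\{k:\|k\|\le\alpha\}$, and the \emph{$\ell_1$ cost} is the case $K=\{k:\|k\|_1\le\alpha\}$.

\textbf{Online learning protocol.}\quad
In round $t$, the learner announces $(w_t,\beta_t)\in\R^d\times\R$, meaning that a report $x$ is accepted if $\ip{w_t}{x}\ge\beta_t$. It also names a direction $k_t\in\argmax_{k\in K}\ip{w_t}{k}$. The environment picks $(z_t,y_t)$, and the agent reports her best response
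\begin{equation}\label{eq:response}
x_t=\begin{cases}
z_t+\dfrac{\beta_t-\ip{w_t}{z_t}}{h(w_t)}\,k_t&\text{if }0<\beta_t-\ip{w_t}{z_t}\le h(w_t),\\[6pt]
z_t&\text{otherwise.}
\end{cases}
\end{equation}
She is therefore accepted if and only if $\ip{w_t}{z_t}+h(w_t)\ge\beta_t$. The learner observes $(x_t,y_t)$. It makes a mistake if it accepts when $y_t=-1$ or rejects when $y_t=+1$.

\textbf{Ties.}\quad
The direction $k_t$ only selects among equally cheap moves. We call the cost \emph{strictly convex} if the maximizer of $\ip{w}{\cdot}$ over $K$ is unique whenever $h(w)>0$. For such costs, naming $k_t$ gives the learner no extra power. Examples are Mahalanobis costs and weighted $\ell_p$ costs with $1<p<\infty$, possibly with some immutable coordinates. For other costs, \eqref{eq:response} assumes that an indifferent agent follows the recommendation. We return to this in Section~\ref{sec:lower}.

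\begin{assumption}\label{ass}
The learner knows $K$, $R$, and $B$, and the following hold.
\begin{enumerate}
\item \textbf{Bounded features and moves.} $\|z_t\|\le R$ for all $t$, and $\alpha:=\max_{k\in K}\|k\|\le R$.
\item \textbf{Bounded comparators.} $\|u_t\|\le B$ for all $t$, and $BR\ge1$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. The condition $\alpha\le R$ follows \citet{ahmadi21}. Comparators with an intercept of size $O(BR)$ are covered by appending an immutable coordinate equal to $R$. This replaces $K$ by $K\times\{0\}$, preserves strict convexity, and changes $B$ and $R$ by constant factors.

\subsection{Convolutional Fenchel--Young Loss}
\citet{cao} construct surrogate losses from the sum of a strongly convex function and a support function. We need the following instance, in which the comparator takes the place of the label.
\begin{definition}\label{def:cfy}
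For $\lambda>0$, let $\Omega_\lambda(u)=\frac12\|u\|^2+\lambda h(u)$. Its conjugate is the infimal convolution $\Omega_\lambda^*(\theta)=\min_{k\in K}\frac12\|\theta-\lambda k\|^2$. The associated loss is
\[
S_\lambda(\theta,u)=\Omega_\lambda^*(\theta)+\Omega_\lambda(u)-\ip{\theta}{u}.
\]
The \emph{decoding} of $(\theta,\lambda)$ is the pair $(w,k)$ given by $k=\Pi_K(\theta/\lambda)$ and $w=\theta-\lambda k$.
\end{definition}
The next lemma is the counterpart, for this loss, of Lemma~4.3 of \citet{sakaue}.
\begin{lemma}[Target--surrogate relation]\label{lem:identity}
The decoding satisfies $\ip{w}{k}=h(w)$. Moreover, for every $u\in\R^d$,
\[
S_\lambda(\theta,u)=\lambda\bigl(h(u)-\ip{u}{k}\bigr)+\tfrac12\|w-u\|^2 .
\]
\end{lemma}
\begin{proof}
The optimality condition of the projection reads $\ip{w}{k'-k}\le0$ for all $k'\in K$, which is the first claim. For the second, substitute $\Omega_\lambda^*(\theta)=\frac12\|w\|^2$ and $\theta=w+\lambda k$.
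\end{proof}

\section{Hinge-Loss Bound for General Costs via Surrogate Gap}\label{sec:general}
By Lemma~\ref{lem:identity}, agents who face the weight vector $w$ move along $k$. The loss $S_\lambda$ measures, up to a nonnegative remainder, how poor this direction is for the comparator. Keeping $S_\lambda$ small therefore limits the harm done by manipulation.

\subsection{Algorithm}
Algorithm~\ref{alg} works in phases of $N=N_1+N_2$ mistakes. Within a phase, it maintains a discounted sum $\theta$ of signed proxies, and it discounts $\lambda$ at the same rate. We set
\[
\eta=\frac1{8R^2},\qquad \delta=\frac{\eta}{2\lambda_1},\qquad H=\ln(8\alpha B+4).
\]
Our choices of $\lambda_1$ will ensure $\delta<1$. The $N_2$ undiscounted steps are needed only in Section~\ref{sec:euclid}.

\begin{algorithm}[ht]
\caption{Convolutional strategic perceptron with parameters $(\lambda_1,N_1,N_2)$}\label{alg}
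\begin{algorithmic}[1]
\For{each phase}
\State $\theta_1\gets0$
\For{$n=1,\dots,N_1+N_2$}
\State Let $(w_n,k_n)$ be the decoding of $(\theta_n,\lambda_n)$.
\State Announce $(w_n,\ip{w_n}{k_n})$ and $k_n$ until a mistake occurs, with report $x$ and label $y$.
\State $g_n\gets x$ if $y=+1$, and $g_n\gets k_n-x$ if $y=-1$.
\State $\delta_n\gets\delta$ if $n\le N_1$, and $\delta_n\gets0$ otherwise.
\State $\theta_{n+1}\gets(1-\delta_n)\theta_n+\eta g_n$ and $\lambda_{n+1}\gets(1-\delta_n)\lambda_n$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Key Lemmas}
Fix a completed phase, and let $t_1<\dots<t_N$ be its mistake rounds. Write $v_n=u_{t_n}$ and $\ell_n=L_{t_n}(v_n)$. Set $v_{N+1}=v_N$, and let $(w_{N+1},k_{N+1})$ be the decoding of $(\theta_{N+1},\lambda_{N+1})$. We call index $n$ \emph{safe} if $\ip{v_n}{k_n}\ge-\frac12$. At a safe index, the proxy keeps half of the comparator's margin.

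\begin{lemma}[Surrogate gap]\label{lem:gap}
For every $n\in[N]$, we have $\ip{w_n}{g_n}\le0$ and $\|g_n\|\le2R$. If $n$ is safe, then
\[
\ip{v_n}{g_n}-\frac\eta2\|g_n\|^2\ge\frac14-\ell_n .
\]
\end{lemma}
\begin{proof}
Let $(z,y)$ be the agent in round $t_n$. By Lemma~\ref{lem:identity}, the threshold equals $h(w_n)$. If $y=+1$, the agent was rejected, so $g_n=z$ and $\ip{w_n}{z}<0$. If $y=-1$, she was accepted, so $\ip{w_n}{x}\ge\ip{w_n}{k_n}$ and $x=z+sk_n$ for some $s\in[0,1]$. In both cases, $\ip{w_n}{g_n}\le0$ and $g_n=yz+ck_n$ for some $c\in[0,1]$. Hence $\|g_n\|\le2R$ and $\frac\eta2\|g_n\|^2\le\frac14$. If $n$ is safe, then $\ip{v_n}{g_n}\ge1-\ell_n-\frac12$.
\end{proof}

Our potential is the loss of Definition~\ref{def:cfy}, shifted by terms that do not involve $\theta_n$:
\begin{equation}\label{eq:V}
V_n=S_{\lambda_n}(\theta_n,v_n)-\Omega_{\lambda_n}(v_n)-\frac{\lambda_n}2
=\frac12\|w_n\|^2-\ip{\theta_n}{v_n}-\frac{\lambda_n}2 .
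\end{equation}
Lemma~\ref{lem:identity} turns an upper bound on $V_n$ into a guarantee on the agents' direction:
\begin{equation}\label{eq:certificate}
\lambda_n\Bigl(\ip{v_n}{k_n}+\frac12\Bigr)
=-V_n-\frac12\|v_n\|^2+\frac12\|w_n-v_n\|^2\ \ge\ -V_n-\frac{B^2}2 .
\end{equation}
Conversely, safety yields an upper bound on $V_n$. To state it, define
\[
D=\alpha\lambda_1+\sqrt{\lambda_1+\eta N_2/2},\qquad
E_n=\sum_{j<n}\bigl(\eta\ell_j+D\|v_{j+1}-v_j\|\bigr).
\]

\begin{lemma}\label{lem:potential}
Let $\delta<1$ and $n\in[N+1]$. If all indices smaller than $n$ are safe, then
\[
V_n\le-\frac{\lambda_1}2+E_n-\frac\eta4\,(n-1-N_1)_+ .
\]
\end{lemma}
\begin{proof}
Let $j\in[N]$. The norm $\|w_{j+1}\|$ is the distance from $\theta_{j+1}$ to $\lambda_{j+1}K$, and this set contains $\lambda_{j+1}k_j$. Using $\ip{w_j}{g_j}\le0$, we get
\begin{equation}\label{eq:w}
\|w_{j+1}\|^2\le\|(1-\delta_j)w_j+\eta g_j\|^2\le(1-\delta_j)\|w_j\|^2+\eta^2\|g_j\|^2 .
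\end{equation}
We have $w_1=0$ and $\eta^2\|g_j\|^2\le\eta/2=\delta\lambda_1$. Thus $\|w_j\|^2\le\lambda_1$ for $j\le N_1+1$, and $\|w_j\|^2\le\lambda_1+\eta N_2/2$ for $j\le N+1$. Consequently, $\|\theta_j\|\le\lambda_j\alpha+\|w_j\|\le D$ for all $j\le N+1$.

Now let $j<n$. Replacing $v_{j+1}$ by $v_j$ in the last expression of \eqref{eq:V} changes $V_{j+1}$ by at most $D\|v_{j+1}-v_j\|$. By \eqref{eq:w} and Lemma~\ref{lem:gap},
\begin{align*}
V_{j+1}&\le(1-\delta_j)V_j-\eta\Bigl(\ip{v_j}{g_j}-\frac\eta2\|g_j\|^2\Bigr)+D\|v_{j+1}-v_j\|\\
&\le(1-\delta_j)V_j-\frac\eta4+E_{j+1}-E_j .
\end{align*}
We conclude by induction, starting from $V_1=-\lambda_1/2$. For $j\le N_1$, the bound $V_j\le-\lambda_1/2+E_j$ gives $V_{j+1}\le-\lambda_1/2+E_{j+1}$, because $\delta\lambda_1/2=\eta/4$ and $E_j\ge0$. For $j>N_1$, we have $\delta_j=0$, so each step subtracts a further $\eta/4$.
\end{proof}

\subsection{Main Result}
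\begin{theorem}\label{thm:general}
Let $K$ be any cost set as in Section~\ref{sec:setting}. Run Algorithm~\ref{alg} with $\lambda_1=4B^2$, $N_1=\lceil64HB^2R^2\rceil$, and $N_2=0$. Then, for every $T$, every sequence of agents, and every comparator sequence,
\[
M_T\le H\Bigl(9F_T+65B^2R^2+130BR^2(1+2\alpha B)P_T\Bigr).
\]
\end{theorem}
\begin{proof}
Here $\delta=1/(64B^2R^2)<1$ and $\delta N_1\ge H$. Therefore $\lambda_{N+1}<\lambda_1e^{-H}$. Since $\ip{v_{N+1}}{k_{N+1}}\le\alpha B$, every completed phase satisfies
\begin{equation}\label{eq:end}
\lambda_{N+1}\Bigl(\ip{v_{N+1}}{k_{N+1}}+\frac12\Bigr)<\frac{\lambda_1}8 .
\end{equation}
We claim that every completed phase has $E_{N+1}>\lambda_1/4$. Suppose not. If all indices smaller than $n$ are safe, Lemma~\ref{lem:potential} gives $V_n\le-\lambda_1/4=-B^2$. Then \eqref{eq:certificate} yields
\[
\lambda_n\Bigl(\ip{v_n}{k_n}+\frac12\Bigr)\ge\frac{B^2}2=\frac{\lambda_1}8>0,
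\]
so $n$ is safe as well. By induction, this inequality holds for $n=N+1$, which contradicts \eqref{eq:end}.

The phases occupy disjoint time intervals. By the triangle inequality, the values $E_{N+1}$ of the completed phases sum to at most $\eta F_T+DP_T$. At most one phase is incomplete, so
\begin{equation}\label{eq:count}
M_T\le N\Bigl(1+\frac{4(\eta F_T+DP_T)}{\lambda_1}\Bigr).
\end{equation}
Substituting $N\le65HB^2R^2$ and $D=2B(1+2\alpha B)$ completes the proof.
\end{proof}

The proof divides the comparator's unit margin into three parts. One half covers the error of the proxy. One quarter cancels the second-order term, as in the learning-rate condition of \citet{sakaue}. The last quarter pays for shrinking $\lambda$.

The logarithm comes from the two ends of the schedule. At the start, $\lambda$ is large, so a few bad examples cannot push $k$ far in a harmful direction. This rules out the trap of Section~\ref{sec:intro}. At the end, $\lambda$ must be smaller by a factor of order $1+\alpha B$ for \eqref{eq:end} to hold. Each halving of $\lambda$ takes $\Theta(B^2R^2)$ mistakes, which is also the amount of hinge loss that a whole phase tolerates.

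\section{A Sharper Bound for the Euclidean Cost}\label{sec:euclid}
When $K$ is a Euclidean ball, $k_n$ is parallel to $\theta_n$. We can then verify safety without the term $B^2/2$ in \eqref{eq:certificate}, which permits a smaller $\lambda_1$.

\begin{theorem}\label{thm:euclid}
For the Euclidean cost, run Algorithm~\ref{alg} with $\lambda_1=4B^2/H$, $N_1=\lceil64B^2R^2\rceil$, and $N_2=\lceil16B^2R^2\rceil$. Then, for every $T$, every sequence of agents, and every comparator sequence,
\[
M_T\le11HF_T+82B^2R^2+328BR^2(1+2\alpha B)P_T .
\]
\end{theorem}
\begin{proof}
Now $\delta=H/(64B^2R^2)$, which is below $1$ because $H\le\ln(12BR)$. Again $\delta N_1\ge H$, so \eqref{eq:end} holds.

Suppose that a completed phase has $E_{N+1}\le\lambda_1/4$. If all indices smaller than $n$ are safe, Lemma~\ref{lem:potential} gives $V_n<0$. By \eqref{eq:V}, it follows that $\ip{\theta_n}{v_n}>-\lambda_n/2$. Projection onto a ball gives $k_n=c\,\theta_n/\lambda_n$ for some $c\in[0,1]$, so $n$ is safe. By induction, all indices are safe. Lemma~\ref{lem:potential} and \eqref{eq:certificate} now imply
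\[
\lambda_{N+1}\Bigl(\ip{v_{N+1}}{k_{N+1}}+\frac12\Bigr)\ge\frac{\lambda_1}4+\frac{\eta N_2}4-\frac{B^2}2\ge\frac{\lambda_1}4,
\]
which contradicts \eqref{eq:end}. Hence \eqref{eq:count} holds, with $N\le82B^2R^2$ and $4/\lambda_1=H/B^2$.

It remains to bound $D$. Since $H\ge\ln4$, we have $\lambda_1+\eta N_2/2\le(4/\ln4+17/16)B^2\le4B^2$. Since $H\le\ln4+2\alpha B$, we get $HD\le4\alpha B^2+2BH\le4B(1+2\alpha B)$. Substituting into \eqref{eq:count} gives the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The bounds below apply to every deterministic learner in the protocol of Section~\ref{sec:setting}, with arbitrary thresholds and unlimited computation. They use fixed comparators. The proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:lower2}
Consider the Euclidean cost, and let $m\le d$ be a positive integer with $250^m\le\alpha B$. For every deterministic learner and every $T$, there are a sequence of agents and a vector $u$ with $\|u\|\le B$ such that
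\[
M_T=T\qquad\text{and}\qquad\sum_{t=1}^TL_t(u)\le\frac{8T}m .
\]
\end{theorem}
Consequently, any deterministic guarantee of the form $M_T\le CF_T+o(T)$ requires $C\ge m/8$. The randomized learner of \citet{ahmadi23} has $C=2$, so the logarithm is a price of determinism. Together with Theorem~\ref{thm:euclid}, this determines the minimax value.

\begin{corollary}\label{cor}
Consider the Euclidean cost with $d\ge B^2R^2$, and let $F\ge0$. Among sequences of any length with $\min_{\|u\|\le B}\sum_tL_t(u)\le F$, the optimal worst-case number of mistakes of a deterministic learner is
\[
\Theta\bigl(F\log(2+\alpha B)+B^2R^2\bigr).
\]
Algorithm~\ref{alg} attains this bound without knowing $F$.
\end{corollary}

Theorem~\ref{thm:general} covers $\ell_p$ costs for every $p\in(1,2]$ with the same constants. At $p=1$, it needs agents to spread their move over tied coordinates as recommended. Without this, the conclusion fails.

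\begin{theorem}\label{thm:lower1}
Consider the $\ell_1$ cost, and suppose that $k_t$ must be a vertex $\pm\alpha e_j$ of $K$. Then the conclusion of Theorem~\ref{thm:lower2} holds for every positive integer $m\le\min\{d,\alpha B/48\}$.
\end{theorem}

\section{Conclusion}
We have determined the optimal deterministic hinge-loss mistake bound for strategic classification with the Euclidean cost. Manipulation multiplies the hinge loss by the logarithm of the ratio between the manipulation radius and the margin. This factor suffices for every strictly convex cost. The key step was to identify the agent's response with the decoding of a convolutional Fenchel--Young loss.

Several questions remain. The coefficient of $P_T$ in our bounds exceeds the non-strategic value $O(BR^2)$ by a factor of at least $1+\alpha B$, and we have not shown this to be necessary. For non-Euclidean costs, we do not know whether the logarithm on $B^2R^2$ can be removed. Our algorithm relies on a known cost and exact best responses. Finally, our lower bounds do not cover learners that announce nonlinear classifiers.

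\appendix
\section{Proofs of the Lower Bounds}\label{app}
In this appendix, $u_1,\dots,u_m$ denote candidates for a fixed comparator. Let $|\cdot|$ be the $\ell_2$ or $\ell_1$ norm, so that $K=\{k:|k|\le\alpha\}$, and let $|\cdot|_*$ be its dual norm. Multiplying the features, $\alpha$, and $R$ by a constant, and dividing the comparators and $B$ by it, leaves the problem unchanged. We may therefore choose the value of $B$ while keeping $\alpha B$ fixed.

\subsection{A Common Reduction}
\begin{lemma}\label{lem:reduction}
Let $\|u_i\|\le B$ and $\ip{u_i}{z^\circ}=1$ for all $i\in[m]$, where $|z^\circ|\le\alpha/2$. Suppose that the following holds for every $w$ with $|w|_*=1$ and $\sigma:=\ip{w}{z^\circ}>0$, and for every direction $k=\alpha\kappa$ allowed with $w$. There are $\Delta\in\R^d$ and $s_1,\dots,s_m\ge0$ such that
\begin{enumerate}
\item[(i)] $\ip{w}{\Delta}\ge2\sigma$;
\item[(ii)] $\sum_{i}\bigl(\ip{u_i}{\Delta+s_i\kappa}\bigr)_+\le8$;
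\item[(iii)] the points $z^i=-z^\circ+\Delta+s_i\kappa$ satisfy $|z^i|\le\alpha/2$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:lower2} holds.
\end{lemma}
\begin{proof}
We build $m$ sequences of agents, one for each $u_i$, that produce the same observations. A deterministic learner then makes the same announcements on all of them. Every point below has Euclidean norm at most $\alpha/2\le R$.

Let $(w,\beta)$ be the current announcement. If it errs on $(z^\circ,+1)$ or on $(-z^\circ,-1)$, use that agent in every sequence. All $u_i$ have zero loss on her.

Otherwise $w\neq0$, and we rescale $(w,\beta)$ so that $|w|_*=1$. Then $h(w)=\alpha$ and $\ip{w}{\kappa}=1$. Since $z^\circ$ is accepted and $-z^\circ$ is rejected, we have $-\sigma<\beta-\alpha\le\sigma$. In particular, $0<\sigma\le\alpha/2$. Use the agent $(z^i,-1)$ in sequence $i$. By (i) and (iii),
\[
\beta-\alpha\le\sigma\le\ip{w}{z^i}\le\alpha/2\le\beta .
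\]
So this agent is accepted and reports $z^i+(\beta-\ip{w}{z^i})\kappa$. The report does not depend on $s_i$, and hence is the same in all sequences. The loss of $u_i$ in sequence $i$ is $(1+\ip{u_i}{z^i})_+$, which is the $i$th summand in (ii).

Thus every round is a mistake, and the $m$ losses in each round sum to at most $8$. After $T$ rounds, some $u_i$ has total loss at most $8T/m$ on its own sequence.
\end{proof}
In the constructions below, $s_i=0$ unless stated otherwise.

\subsection{Proof of Theorem~\ref{thm:lower2}}
Rescale so that $B=5^m$. Then $\alpha\ge50^m\ge10m5^m$. We use pairwise obtuse comparators of geometrically increasing length. Define $\Gamma\in\R^{m\times m}$ by
\[
\Gamma_{ii}=25^i,\qquad\Gamma_{ij}=-25^{\min\{i,j\}}\quad(i\ne j).
\]
The matrix with entries $\Gamma_{ij}/5^{i+j}$ has unit diagonal. In each row, the absolute values of its off-diagonal entries sum to at most $2\sum_{r\ge1}5^{-r}=\frac12$. Hence $\Gamma\succeq\frac12\operatorname{diag}(25,\dots,25^m)$. So $\Gamma$ is the Gram matrix of linearly independent vectors $u_1,\dots,u_m\in\R^d$, with $\|u_i\|=5^i\le B$.

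Let $u_1^*,\dots,u_m^*$ be the dual basis of their span. It satisfies $\|u_i^*\|^2=(\Gamma^{-1})_{ii}\le2\cdot25^{-i}$. Put $z^\circ=\sum_iu_i^*$. Then $\ip{u_i}{z^\circ}=1$ for all $i$, and $\|z^\circ\|\le\frac12$.

Fix a unit vector $w$ with $\sigma>0$. Here $\kappa=w$. Let $q_i=\ip{w}{u_i^*}$ and $Q=\sum_i(q_i)_+$, so that $Q\ge\sum_iq_i=\sigma$. In each case below we choose $\Delta$ with $\ip{w}{\Delta}=2Q$, which gives (i).

\emph{Case 1: $Q\le5^{-m}$.} Take $\Delta=2Qw$. The sum in (ii) is at most $2Q\sum_i5^i\le\frac52$.

\emph{Case 2: some $j$ has $q_j\ge Q/4$ or $q_j\le-Q/(8m)$.} Take $\Delta=(2Q/q_j)u_j^*$. The sum in (ii) equals $(2Q/q_j)_+\le8$.

\emph{Case 3: $Q>5^{-m}$ and $-Q/(8m)<q_i<Q/4$ for all $i$.} Let $p$ be the largest index with $\sum_{i\le p}(q_i)_+\le Q/2$. Then $p<m$, and this partial sum exceeds $Q/4$ because $q_{p+1}<Q/4$. Hence some $j\le p$ has $q_j>Q/(4m)$. This $j$ also satisfies $\sum_{i>j}(q_i)_+\ge Q/2$.

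We have $u_j=\sum_i\Gamma_{ji}u_i^*$, where $\Gamma_{ji}=-25^j$ for $i>j$ and $-25^j\le\Gamma_{ji}\le0$ for $i<j$. Therefore
\[
25^{-j}\ip{u_j}{w}\le q_j-\sum_{i>j}(q_i)_++\sum_i(-q_i)_+\le\frac Q4-\frac Q2+\frac Q8=-\frac Q8 .
\]
Take $\Delta=(2Q/q_j)u_j^*$ and $s_j=3m5^m$. Then $\ip{u_j}{\Delta}\le8m$, whereas $s_j\ip{u_j}{w}\le-75m/8$. Also, $\ip{u_i}{\Delta}=0$ for $i\ne j$. So the sum in (ii) is zero.

In all cases, $\|\Delta\|\le16m\sqrt2/5\le5m$. Thus $\|z^i\|\le\frac12+5m+3m5^m\le5m5^m\le\alpha/2$, which is (iii). Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}
The upper bound is Theorem~\ref{thm:euclid} with $P_T=0$. For the lower bound, we use three instances.
\begin{itemize}
\item Present $z_t=Re_t$ for $t\le\lfloor B^2R^2\rfloor$, each with the label opposite to the learner's decision. The comparator $\sum_ty_te_t/R$ has norm at most $B$ and zero loss.
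\item Present $z_t=0$ for $\lfloor F\rfloor$ rounds, labeled in the same way. Every comparator has loss $\lfloor F\rfloor$.
\item If $\alpha B\ge250$, apply Theorem~\ref{thm:lower2} with $m=\lfloor\log_{250}(\alpha B)\rfloor$ and $T=\lfloor mF/8\rfloor$. This is allowed because $m\le B^2R^2\le d$.
\end{itemize}
Every round of each instance is a mistake. Since $B^2R^2\ge1$, the longest instance has length $\Omega(F\log(2+\alpha B)+B^2R^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower1}}
Rescale so that $B=3m$. Then $\alpha\ge16$. With $\mathbf 1=e_1+\dots+e_m$, put
\[
u_i=3m\,e_i-\mathbf 1,\qquad z^\circ=\frac{\mathbf 1}{2m}.
\]
We have $\|u_i\|\le3m$, $\ip{u_i}{z^\circ}=1$, and $\|z^\circ\|_1=\frac12$.

Fix $w$ with $\|w\|_\infty=1$ and $\sigma>0$, and note that $\sigma\le\frac12$. The direction is $\kappa=w_je_j$ for some $j$ with $|w_j|=1$. If $j\le m$, let $a=e_j+z^\circ$. Then $\ip{u_j}{a}=3m$, $\ip{u_i}{a}=0$ for $i\ne j$, and $\ip{w}{a}=w_j+\sigma$.

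\emph{Case 1: $j>m$.} Take $\Delta=\kappa$. Then $\ip{w}{\Delta}=1\ge2\sigma$, and the sum in (ii) is zero.

\emph{Case 2: $j\le m$ and $w_j=-1$.} Take $\Delta=-2a$. Then $\ip{w}{\Delta}=2-2\sigma\ge2\sigma$, and the sum in (ii) is zero.

\emph{Case 3: $j\le m$, $w_j=1$, and $\sigma\le1/m$.} Take $\Delta=2\sigma a$. Then $\ip{w}{\Delta}\ge2\sigma$, and the sum in (ii) is $6m\sigma\le6$.

\emph{Case 4: $j\le m$, $w_j=1$, and $\sigma>1/m$.} Take $\Delta=4z^\circ-4a/(3m)$, and set $s_i=4$ for $i\ne j$. Then $\ip{w}{\Delta}\ge4\sigma-2/m\ge2\sigma$. Moreover, $\ip{u_j}{\Delta}=0$ and $\ip{u_i}{\Delta+4e_j}=4-4=0$ for $i\ne j$. So the sum in (ii) is zero.

Since $\|a\|_1=\frac32$, every case gives $\|z^i\|_1\le8\le\alpha/2$, which is (iii). Lemma~\ref{lem:reduction} completes the proof. \qed

\end{document}
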